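\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nSG}{\operatorname{nSG}}

\title{The Price of Escaping Saddle Points\\ with Arbitrarily Small Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao et al.\ (2025) find an $\alpha$-second-order stationary point (SOSP) with $\tilde O(\alpha^{-5/2})$ stochastic gradients when the gradient noise is below $\alpha$, a regime that arises in private optimization. With exact gradients the exponent is $7/4$. We show that $5/2$ cannot be improved under the hypotheses their analysis uses. For every $\sigma>0$, however small, we construct smooth losses whose gradients always lie within $\sigma$ of the population gradient, and on which every randomized algorithm that draws a fresh sample per query needs $\Omega(\alpha^{-5/2})$ queries. The dimension is quasi-polynomial in $1/\alpha$ and $1/\sigma$. First-order stationary points cost only $\tilde O(\alpha^{-7/4})$ in the same model. We also give a matching algorithm: for $L$-Lipschitz noise, the complexity is $\tilde\Theta(\alpha^{-7/4}+L^2\alpha^{-5/2})$. Finally, if every individual loss has a Lipschitz Hessian, and not only the population risk, then the optimal exponent drops to $7/4$.
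\end{abstract}

\section{Introduction}

A recurring finding in non-convex optimization is that saddle points are cheap to avoid. With exact gradients, and with smooth stochastic gradients of constant variance, the best known costs of an $\alpha$-SOSP and of an $\alpha$-first-order stationary point (FOSP) agree up to logarithms~\cite{jin18,jin21,spider}.

Differential privacy leads to a regime between these two. The noise level is fixed in advance, and one seeks an accuracy $\alpha$ comparable to it. Tao et al.~\cite{tao} study this regime through a generic method, \texttt{Gauss-PSGD}. Their Theorem~1 gives an $\alpha$-SOSP after
\begin{equation}\label{eq-tao}
\tilde O\big(UM^2\rho^{-1/2}\alpha^{-5/2}\big)
\end{equation}
oracle calls. Here $U$ is the initial gap, $M$ is the smoothness constant and $\rho$ is the Lipschitz constant of the Hessian. The exponent comes from a step size of order $\sqrt{\rho\alpha}/M^2$. The need for a step smaller than $1/M$ is also central to their criticism of~\cite{ganesh}.

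\medskip\noindent{\bf Limitations in the State-of-the-Art.}
It is natural to suspect that \eqref{eq-tao} is wasteful, since each oracle call is already more accurate than the target. Existing results do not settle this. \textbf{(i)} The lower bounds we know of for stochastic SOSP either fix the noise level or exclude randomly perturbed methods. \textbf{(ii)} For smooth losses and small noise, the standard ways of hiding a direction do not reach beyond $\alpha^{-2}$. Section~\ref{sec-gap} explains both points.

\medskip\noindent{\bf Our Contributions.} We determine how far \eqref{eq-tao} can be improved.

\smallskip\noindent{\bf 1. A lower bound at every noise level:}
For $M$-smooth losses, \eqref{eq-tao} is optimal up to logarithms in all of $U,M,\rho$ and $\alpha$ (Theorem~\ref{th-lower}). This remains true if the noise is surely at most $\alpha^{100}$. The bound holds for arbitrary randomized algorithms, even if they also see loss values.

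\smallskip\noindent{\bf 2. A matching algorithm and a separation:}
For $L$-Lipschitz noise below $\alpha$, a restarted heavy-ball method finds an $\alpha$-SOSP with $\tilde O(\alpha^{-7/4}+L^2\alpha^{-5/2})$ queries, and an $\alpha$-FOSP with $\tilde O(\alpha^{-7/4})$ queries (Theorem~\ref{th-upper}). So second-order stationarity is polynomially harder than first-order stationarity, with smooth losses and the standard curvature tolerance.

\smallskip\noindent{\bf 3. The assumption that decides the exponent:}
The analysis behind \eqref{eq-tao} uses a Lipschitz Hessian only for the population risk, although \cite{tao} assumes it for each loss. We show that the stronger assumption lowers the optimal exponent from $5/2$ to $7/4$ (Corollary~\ref{co-hess}).

\medskip
All proofs are in the Appendix.

\section{Related Work}

\paragraph{Private Stochastic Optimization}
Private SOSPs of the population risk are studied in~\cite{ganesh,tao,liutalwar}. Liu and Talwar~\cite{liutalwar} improve the privacy term of~\cite{tao} from exponent $2/5$ to $1/2$. Our subject is the oracle complexity of the generic framework in~\cite{tao}, which does not involve a privacy constraint.

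\paragraph{Finding Second-Order Stationary Points}
Accelerated methods need $\tilde O(\alpha^{-7/4})$ exact gradients~\cite{jin18,lilin}. With smooth stochastic gradients, reaching curvature $-\gamma$ contributes a term $\tilde O(\gamma^{-5})$ to the bounds of~\cite{neon2,spider}. Our algorithm combines known ideas: heavy-ball restarts~\cite{lilin,marumo}, mini-batch power iteration with momentum~\cite{xu}, and the coupling argument of~\cite{jin21}. As in~\cite{tao}, it stops by watching its own motion.

\paragraph{Lower Bounds}
Zhang et al.~\cite{zhang} prove that $\Omega(\alpha^{-7/4})$ exact gradients are necessary for randomized algorithms. For noisy oracles the closest results are~\cite{arjevani20,chen}, discussed below. We borrow rotated chains from~\cite{carmon}, chains of saddles from~\cite{arjevani20}, and masking by a rare event from~\cite{arjevani23}. Our reduction to linear-span algorithms is of the kind used in~\cite{chewi,zhang}. Losses that write information into the iterate and later read it back appear in generalization lower bounds~\cite{schliserman}. The new ingredient here is a cascade of such records, each less sensitive to the query than the one before.

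\section{Limitations of the State-of-the-Art}\label{sec-gap}

\subsection{Limitation 1: Existing Bounds Do Not Cover Small Noise}

Arjevani et al.~\cite{arjevani20} prove an $\Omega(\gamma^{-5})$ bound, which at $\gamma=\sqrt{\rho\alpha}$ has the exponent in \eqref{eq-tao}. It applies to zero-respecting algorithms, a class that excludes \texttt{Gauss-PSGD}. Its derivative estimates have bounded variance and need not come from a loss. A version for randomized algorithms, due to Wu et al., is described in~\cite[Section~2]{chen}, and \cite{chen} itself treats reusable samples. These later bounds are stated for fixed noise levels. At $\gamma=\sqrt{\rho\alpha}$ they are dominated by the first-order term $\alpha^{-3}$.

\subsection{Limitation 2: Standard Constructions Stop at Exponent 2}

This discussion is informal. Consider a saddle $-\frac\gamma2\langle u,x\rangle^2$ with an unknown direction $u$. Isotropic noise below $\alpha$ hardly slows the power method, so it does not hide $u$. Alternatively, the oracle can erase the saddle with probability $1-p$ and multiply it by $1/p$ otherwise. The losses are then $M$-smooth only if $p\gtrsim\gamma/M$. This costs the algorithm $M/\gamma$ queries per saddle, or $\alpha^{-2}$ over $\alpha^{-3/2}$ saddles. To match \eqref{eq-tao} we need $(M/\gamma)^2$ queries per saddle. An event that rare cannot cancel even a constant fraction of the curvature.

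\section{Preliminaries}

\noindent{\bf Notations.}
Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in the parameters and the dimension $d$. A mean-zero random vector $X$ is $\nSG(\sigma)$ if $\mathbb P[\|X\|\ge t]\le2e^{-t^2/(2\sigma^2)}$ for all $t>0$. This holds whenever $\|X\|\le\sigma$ surely.

\medskip\noindent{\bf Stochastic Optimization.}
An instance consists of a loss $f(x;z)$, differentiable in $x\in\R^d$, and a distribution of $z$. We write $F(x)=\E f(x;z)$ and $\zeta(x;z)=\nabla f(x;z)-\nabla F(x)$.

\begin{assumption}\label{as-F}
$F$ is $M$-smooth, its Hessian is $\rho$-Lipschitz, and $F(0)-\inf F\le U$.
\end{assumption}

\begin{assumption}\label{as-noise}
For all $x,x'$: (i) $\zeta(x;z)$ has mean zero and is $\nSG(\sigma)$; (ii) $\zeta(x;z)-\zeta(x';z)$ is $\nSG(L\|x-x'\|)$.
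\end{assumption}

With $L$ of order $M$, these are the hypotheses used to prove \cite[Theorem~1]{tao}. Part (ii) enters in the proof of their Lemma~1. Their Gaussian perturbation $\mathcal N(0,r^2\mathbf I_d)$ amounts to a random linear term in the loss. It replaces $\sigma$ by $O(\sqrt{\sigma^2+r^2d})$ and leaves $L$ unchanged.

\begin{definition}
A point $x$ is an $(\alpha_g,\alpha_H)$-SOSP if $\|\nabla F(x)\|\le\alpha_g$ and $\nabla^2F(x)\succeq-\alpha_H\mathbf I_d$. Throughout, $\gamma:=\sqrt{\rho\alpha}$. An $\alpha$-SOSP is an $(\alpha,\gamma)$-SOSP, and an $\alpha$-FOSP is a point with $\|\nabla F(x)\|\le\alpha$.
\end{definition}

\noindent{\bf Oracle Model.}
A query at $x$ draws a fresh $z$ and returns $f(x;z)$ and $\nabla f(x;z)$. An algorithm chooses its queries and its output anywhere in $\R^d$, as measurable functions of its coins and the previous answers.

\section{A Lower Bound at Every Noise Level}\label{sec-lower}

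\subsection{Parameter Setup}

We first work at unit scale. Fix integers $T,N\ge1$, a gain $\lambda\ge2$ and a noise level $\nu\in(0,1]$. The instance will have $T$ saddles, each costing about $N$ queries. Let $C_0\ge1$ and $C_1\ge16$ be large absolute constants, and put
\begin{equation}\label{eq-param}
\begin{gathered}
\kappa:=\lambda\sqrt{2N},\quad R:=C_0\sqrt T,\quad \Lambda:=\frac{C_1\kappa R}{\nu},\quad J:=\lceil\log_\lambda(20\Lambda^4)\rceil,\quad A_j:=\sqrt{2N}\lambda^j,\\
\delta:=\frac1\Lambda,\quad m:=\frac{\delta}{5\Lambda A_J},\quad \tau:=\frac{m}{(2\Lambda)^J},\quad n:=\Big\lfloor\frac{TN}{100}\Big\rfloor+1,\quad k:=\Big\lceil n\Big(\frac{200\Lambda^2}{\tau}\Big)^2\Big\rceil.
\end{gathered}
\end{equation}
Since $\lambda\le\Lambda$, we have $J\ge5$. Set $\tau_j:=\tau$ for $j<J$, and $\tau_J:=N\delta/A_J=5N\Lambda m\ge\tau$.

\subsection{Our Approach: Copying the Escape Coordinate}

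Each saddle occupies a \emph{block} $x=(y,w^1,\dots,w^J)\in\R\times(\R^k)^J$. The population risk there behaves like $-y^2/2$. We call the $w^j$ \emph{registers}. Let $u$ be the unit vector along $y$, and let $e^j_\omega$ be the unit vector along cell $\omega$ of register $j$.

The idea is as follows. A gradient that moves $y$ also writes the size of the move into a random cell of the first register. There are so many cells that the write has almost zero mean. Yet in a linear combination of $N$ gradients the register is $N$-sparse, and the sum of a sparse vector can be read by an $O(\sqrt N)$-Lipschitz function.

\begin{lemma}[Reading a Register]\label{le-read}
For each $\theta>0$ there is $\varphi_\theta:\R^k\to\R$ with $\varphi_\theta(0)=0$ whose gradient has entries in $[0,1]$, has norm at most $\sqrt{2N}$, and is $(2/\theta)$-Lipschitz. If $|S|\le N$ and $|w_\omega|\le\theta$ for all $\omega\notin S$, then $\nabla\varphi_\theta(w)$ is supported on $S$ and $|\varphi_\theta(w)-\sum_{\omega\in S}w_\omega|\le2N\theta$.
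\end{lemma}

Define the readings $D_0(x):=y$ and $D_j(x):=\varphi_{\tau_j}(w^j)/A_j$. Then $D_j$ is $\lambda^{-j}$-Lipschitz. Copying $D_{j-1}$ into register $j$ with gain $A_j$ therefore costs the same Lipschitz constant $\kappa$ for every $j$. The last copy $D_J$ is so insensitive that an event of probability $1/N$ can pay for subtracting it from $y$. Up to sign and a small error, the typical gradient will be
\begin{equation}\label{eq-v}
v(x,\omega):=(D_0-D_J)(u-\nabla D_J)+\sum_{j=1}^JA_j(D_{j-1}-D_J)\,e^j_\omega,\qquad\omega\in[k].
\end{equation}
The curvature is still present, but it acts only on the lag $y-D_J$. The next lemma shows that linear combinations of such gradients cannot leave a small ball.

\begin{lemma}[Trapping]\label{le-trap}
Let $x_1,\dots,x_q$ be points of a block and $\omega_1,\dots,\omega_q\in[k]$, where $q\le N$. Suppose that for each $i$,
\begin{equation}\label{eq-comb}
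x_i=\sum_{l<i}\beta_{il}\,v(x_l,\omega_l)+e_i,\qquad\sum_{l<i}|\beta_{il}|\le\Lambda,\qquad\|e_i\|\le\tau.
\end{equation}
Then $\|x_i\|\le\delta$ for all $i$.
\end{lemma}

We next realize \eqref{eq-v} by a smooth loss with unbiased gradients. Let $\omega$ be uniform on $[k]$, and let $B\sim\operatorname{Bernoulli}(1/N)$ be independent of it. Write $x_{[\omega]}:=(w^1_\omega,\dots,w^J_\omega)$.

\begin{lemma}[Realization by a Loss]\label{le-loss}
There are functions $V(\cdot\,;\omega,B)$ on a block with the following properties.
\begin{enumerate}
\item[(i)] $\E V(x;\omega,B)=0$ for every $x$.
\item[(ii)] $|V|\le C\kappa\delta^2$, $\|\nabla V\|\le C\kappa\delta$, and $\nabla V$ is $C\kappa$-Lipschitz.
\item[(iii)] If $\|x\|\le\delta$, then $\|yu+\nabla V(x;\omega,0)-v(x,\omega)\|\le4\kappa\|x_{[\omega]}\|+6\kappa\|x\|/\sqrt k$.
\end{enumerate}
The constant $C$ does not depend on $C_0$ or $C_1$.
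\end{lemma}

\subsection{Main Results for the Lower Bound}

Split the first $d_0:=T(1+Jk)$ coordinates of $\R^d$ into blocks $x^{(1)},\dots,x^{(T)}$, with first coordinates $y_1,\dots,y_T$. Fix two smooth even functions, both nondecreasing on $[0,\infty)$:
\begin{itemize}
\item $\Psi$ equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$;
\item $\Phi(y)$ equals $y^2/2$ on $[0,2]$ and is constant on $[3,\infty)$.
\end{itemize}
Put $\chi:=1-\Psi$ and $y_0:=2$. A sample is $z=(\omega,B,\xi)$, where $\xi$ is independent and uniform on the sphere of radius $\nu/2$ in $\R^d$. The loss is
\begin{equation}\label{eq-f}
f(x;z):=\frac R4\sqrt{R^2+\|x\|^2}-\chi\Big(\frac{\|x\|}R\Big)\sum_{t=1}^T\Psi(y_{t-1})\big[\Phi(y_t)+V(x^{(t)};\omega,B)\big]+\langle\xi,x\rangle.
\end{equation}
Deleting $V$ and $\xi$ from this formula gives $F$.

\begin{lemma}[Regularity and Landscape]\label{le-land}
The second and third derivatives of $F$ have norm $O(1)$, $\|\nabla F\|=O(\sqrt T)$, and $F(0)-\inf F=O(T)$. For every $z$, the noise $\zeta(\cdot\,;z)$ is $O(\kappa)$-Lipschitz and has norm at most $\nu$. Every $(\frac12,\frac12)$-SOSP satisfies $\|x\|<R$ and $|y_T|\ge2$.
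\end{lemma}

\begin{lemma}[No Algorithm Reaches the Last Block]\label{le-hard}
Let $d\ge C(n^2+R^2nd_0/\tau^2)$, and let $O$ be a uniformly random orthogonal matrix. Run any algorithm with at most $TN/100$ queries on the loss $f(O^\top x;z)$. Its output is a $(\frac12,\frac12)$-SOSP with probability at most $1/10$.
\end{lemma}

Rescaling gives our main result.

\begin{theorem}[Lower Bound]\label{th-lower}
There are absolute constants $c,C$ for which the following holds. Let $\sigma>0$, $\lambda\ge2$, $M\ge C\gamma$, $L\ge C\lambda\gamma$ and $U\ge C\alpha^2/\gamma$. Suppose that
\[
\log d\ge\frac{C}{\log\lambda}\,\log^2\Big(\frac L\gamma+\frac{U\gamma}{\alpha^2}+\frac\alpha\sigma\Big).
\]
For every algorithm that makes at most
\[
\frac{c}{\lambda^2}\cdot\frac{UL^2}{\sqrt\rho\,\alpha^{5/2}}
\]
queries, there is an instance satisfying Assumptions~\ref{as-F} and~\ref{as-noise} on which it outputs an $\alpha$-SOSP with probability at most $1/10$. In this instance, for every $z$, the noise $\zeta(\cdot\,;z)$ is $L$-Lipschitz and bounded by $\sigma$, and $f(\cdot\,;z)$ is $C\sqrt{U\gamma}$-Lipschitz.
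\end{theorem}

\begin{remark}[Consequences for \texttt{Gauss-PSGD}]
Take $\lambda=2$, and use $M/2$ in place of both $M$ and $L$. Every loss is then $M$-smooth, and the lower bound matches \eqref{eq-tao}. In particular, the $\tilde O(\alpha^{-2})$ count that a step size $1/M$ would give is impossible. Letting $L\to\infty$ shows that Assumption~\ref{as-noise}(ii) cannot be dropped: part (i) alone permits no bound polylogarithmic in $d$.
\end{remark}

\begin{remark}[Polynomial Dimension]
Fix $U,M,L,\rho$, let $\sigma=\alpha^q$ with $q\ge1$, and let $0<\theta<1$. For small $\alpha$, the choice $\lambda=\alpha^{-\theta/2}$ gives a lower bound of $\Omega(\alpha^{-5/2+\theta})$ in dimension $\alpha^{-O(q^2/\theta)}$.
\end{remark}

\section{Optimal Rates for Noise Below the Target Accuracy}\label{sec-upper}

\subsection{Heavy Ball with a Speed Test}

The parameters of this section are independent of \eqref{eq-param}. Assume $M\ge\gamma$ and $U\ge\alpha^2/\gamma$. For a failure probability $\beta\in(0,1/2)$, put
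\begin{equation}\label{eq-param2}
\begin{gathered}
\iota:=C\log\Big(\frac d\beta\Big(\frac M\gamma+\frac{U\gamma}{\alpha^2}\Big)\Big),\quad\eta:=\frac1M,\quad K:=\Big\lceil4\iota\sqrt{M/\gamma}\Big\rceil,\quad h:=\eta K^2,\\
\mathcal R:=\frac1{16\rho h},\quad s:=\frac{\mathcal R}K,\quad b:=\Big\lceil C\iota\Big(\frac{\sigma^2}{\rho^2\mathcal R^4}+\frac{h^2L^2}{K}\Big)\Big\rceil.
\end{gathered}
\end{equation}
Algorithm~\ref{algo} runs heavy ball without friction and restarts when its speed exceeds $s$. Each pass through the outer loop is an \emph{epoch}.

\begin{algorithm}[t]
\caption{Heavy Ball with a Speed Test}\label{algo}
$\tilde x\gets0$\;
\While{true}{
$x_0\gets\tilde x$, and draw $v_0\sim\mathcal N\big(0,\frac{s^2}{256d\iota}\mathbf I_d\big)$\;
\For{$i=0,\dots,K-1$}{
$g_i\gets$ average of $b$ stochastic gradients at $x_i$\;
$v_{i+1}\gets v_i-\eta g_i$\;
\lIf{$\|v_{i+1}\|>s$}{$\tilde x\gets x_i+v_{i+1}/2$, and start the next epoch}
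$x_{i+1}\gets x_i+v_{i+1}$\;
}
\Return $\bar x=\frac1K\sum_{i<K}x_i$\;
}
\end{algorithm}

\subsection{Query Complexity Analysis}

Call an epoch \emph{accurate} if $\|v_0\|\le s/4$ and $\|g_i-\nabla F(x_i)\|\le\rho\mathcal R^2/2$ at each of its steps.

\begin{lemma}[Descent or Stationarity]\label{le-descent}
An accurate epoch either restarts and lowers $F(\tilde x)$ by at least $\mathcal R^2/(8h)$, or returns an $\alpha$-FOSP within distance $\mathcal R$ of $\tilde x$.
\end{lemma}

\begin{lemma}[Escape]\label{le-escape}
If $\lambda_{\min}(\nabla^2F(\tilde x))<-\gamma/2$, then the epoch returns with probability at most $C(dK\iota e^{-\iota})^{1/2}$.
\end{lemma}

\begin{theorem}[Upper Bound]\label{th-upper}
Let Assumptions~\ref{as-F} and~\ref{as-noise} hold with $0<\sigma\le\alpha$. With probability at least $1-\beta$, Algorithm~\ref{algo} returns an $\alpha$-SOSP after
\begin{equation}\label{eq-rate}
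\tilde O\Big(\frac{UM^{1/2}\rho^{1/4}}{\alpha^{7/4}}+\frac{UL^2}{\sqrt\rho\,\alpha^{5/2}}\Big)
\end{equation}
queries. If the term containing $L$ is dropped from $b$, it returns an $\alpha$-FOSP, and only the first term of \eqref{eq-rate} remains.
\end{theorem}

In high dimension, both terms of \eqref{eq-rate} are necessary when $M\ge C\gamma$ and $U\ge C\alpha^2/\gamma$. The first is necessary without noise, by~\cite{zhang} (see Lemma~\ref{le-zhang}). The second is necessary by Theorem~\ref{th-lower}, unless $L=O(\gamma)$, in which case the first term dominates it.

The next lemma explains why our hard losses cannot have $\rho$-Lipschitz Hessians.

\begin{lemma}[Interpolation]\label{le-interp}
If every $f(\cdot\,;z)$ has a $\rho$-Lipschitz Hessian, then Assumptions~\ref{as-F} and~\ref{as-noise}(i) imply Assumption~\ref{as-noise}(ii) with $L=O(\sqrt{\rho\sigma})$.
\end{lemma}

For $\sigma\le\alpha$ this gives $L=O(\gamma)$. Theorem~\ref{th-upper} and Lemma~\ref{le-zhang} then yield the following.

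\begin{corollary}\label{co-hess}
Let Assumptions~\ref{as-F} and~\ref{as-noise}(i) hold with $\sigma\le\alpha$, and let every loss have a $\rho$-Lipschitz Hessian. Then $\tilde O(UM^{1/2}\rho^{1/4}\alpha^{-7/4})$ queries suffice to find an $\alpha$-SOSP. This is optimal up to logarithmic factors.
\end{corollary}

\section{Limitation Discussion}

Theorem~\ref{th-lower} gives each query its own sample. It does not cover methods that evaluate one sample at several points, such as SPIDER, and it gives no lower bound on the private error rates in~\cite{tao}. The exact exponent $5/2$ is proved in quasi-polynomial dimension, and we do not know whether polynomial dimension suffices. Finally, $U$ bounds the initial gap. This is the quantity used in the proof of \eqref{eq-tao}, but Assumption~2 of~\cite{tao} also asks that $F$ be bounded above, and our $F$ grows linearly at infinity.

\section{Conclusion}

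When gradient noise is below the target accuracy, the cost of escaping saddle points in high dimension is set by the Lipschitz constant of the noise. Making the noise smaller only raises the dimension in which this cost appears. For smooth losses the step count of \texttt{Gauss-PSGD} is therefore optimal, and Lipschitz Hessians for the individual losses restore the noiseless rate. The main remaining question is whether reusing samples lowers the exponent $5/2$.

\begin{thebibliography}{99}\small
\bibitem{neon2} Z.~Allen-Zhu and Y.~Li. Neon2: Finding local minima via first-order oracles. NeurIPS, 2018.
\bibitem{arjevani20} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, A.~Sekhari, and K.~Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.
\bibitem{arjevani23} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math.\ Program.}, 2023.
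\bibitem{azagra} D.~Azagra, E.~Le~Gruyer, and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J.\ Funct.\ Anal.}, 2018.
\bibitem{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points~I. \emph{Math.\ Program.}, 2020.
\bibitem{chen} Q.~Chen, W.~Wu, H.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.
\bibitem{chewi} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
\bibitem{spider} C.~Fang, C.~J.~Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{ganesh} A.~Ganesh, D.~Liu, S.~Oh, and A.~Thakurta. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. NeurIPS, 2023.
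\bibitem{jin19} C.~Jin, P.~Netrapalli, R.~Ge, S.~Kakade, and M.~Jordan. A short note on concentration inequalities for random vectors with subGaussian norm. arXiv:1902.03736, 2019.
\bibitem{jin21} C.~Jin, P.~Netrapalli, R.~Ge, S.~Kakade, and M.~Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. \emph{J.\ ACM}, 2021.
\bibitem{jin18} C.~Jin, P.~Netrapalli, and M.~Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
\bibitem{lilin} H.~Li and Z.~Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. \emph{JMLR}, 2023.
\bibitem{liutalwar} D.~Liu and K.~Talwar. Adaptive batch size for privately finding second-order stationary points. arXiv:2410.07502.
\bibitem{marumo} N.~Marumo and A.~Takeda. Universal heavy-ball method for nonconvex optimization under H\"older continuous Hessians. \emph{Math.\ Program.}, 2024.
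\bibitem{schliserman} M.~Schliserman, U.~Sherman, and T.~Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. ALT, 2025.
\bibitem{tao} Y.~Tao, Z.~Zhang, D.~Yu, X.~Cheng, F.~Dressler, and D.~Wang. Second-order convergence in private stochastic non-convex optimization. arXiv:2505.15647, 2025.
\bibitem{wells} J.~C.~Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J.\ Differential Geom.}, 1973.
\bibitem{xu} P.~Xu, B.~He, C.~De~Sa, I.~Mitliagkas, and C.~R\'e. Accelerated stochastic power iteration. AISTATS, 2018.
\bibitem{zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
\end{thebibliography}

\appendix

\section{Useful Facts for Analysis}

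\begin{lemma}[Wells' Extension Theorem~\cite{wells,azagra}]\label{le-wells}
Let $X\subseteq\R^p$, $\phi:X\to\R$, $\Gamma:X\to\R^p$ and $\ell>0$. Suppose that for all $x,x'\in X$,
\[
\phi(x')\le\phi(x)+\tfrac12\langle\Gamma(x)+\Gamma(x'),x'-x\rangle+\tfrac\ell4\|x-x'\|^2-\tfrac1{4\ell}\|\Gamma(x)-\Gamma(x')\|^2.
\]
Then $\phi$ extends to a function on $\R^p$ whose gradient is $\ell$-Lipschitz and equals $\Gamma$ on $X$.
\end{lemma}

\begin{lemma}[{\cite[Corollary~7]{jin19}}]\label{le-hoeff}
Let $X_1,\dots,X_q\in\R^d$ be martingale differences, each conditionally $\nSG(a)$. With probability at least $1-2de^{-\iota}$, we have $\|\sum_iX_i\|\le Ca\sqrt{q\iota}$.
\end{lemma}

\begin{lemma}[{\cite[Theorem~3.1]{zhang}}]\label{le-zhang}
Let $M\ge C\gamma$ and $U\ge C\alpha^2/\gamma$. In sufficiently high dimension, a randomized algorithm that finds an $\alpha$-FOSP with probability $2/3$ for every $F$ satisfying Assumption~\ref{as-F} needs $cUM^{1/2}\rho^{1/4}\alpha^{-7/4}$ exact value and gradient queries.
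\end{lemma}

\section{Omitted Proofs in Section~\ref{sec-lower}}

\subsection{Proof of Lemma~\ref{le-read}}

\begin{proof}
Let $\mathcal K=\{p\in[0,1]^k:\sum_\omega p_\omega\le N\}$, and define
\[
\psi(w):=\max_{p\in\mathcal K}\Big\{\langle p,w-\theta\mathbf 1\rangle-\frac\theta2\|p\|^2\Big\},\qquad\varphi_\theta(w):=\psi(w)-\psi(-w).
\]
The maximizer $p(w)=\nabla\psi(w)$ is the projection of $w/\theta-\mathbf 1$ onto $\mathcal K$. It is $(1/\theta)$-Lipschitz, has norm at most $\sqrt N$, and vanishes in every cell where $w_\omega\le\theta$. Hence the two terms of $\nabla\varphi_\theta(w)=p(w)+p(-w)$ have disjoint supports. This proves the claims about the gradient.

Under the hypothesis on $S$, we may maximize over vectors supported on $S$, for which $\sum p_\omega\le N$ is automatic. Thus $\psi(w)=\sum_{\omega\in S}\psi_1(w_\omega)$, where $\psi_1(t)=\max_{0\le p\le1}\{p(t-\theta)-\theta p^2/2\}$. We have $\psi_1(t)=0$ for $t\le0$, and $t-\frac32\theta\le\psi_1(t)\le t$ for $t\ge0$. The same applies to $-w$, and the last claim follows.
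\end{proof}

\subsection{Proof of Lemma~\ref{le-trap}}

\begin{proof}
Let $S=\{\omega_1,\dots,\omega_q\}$ and $v_i=v(x_i,\omega_i)$. For $0\le j<J$, put $\Delta_j:=D_j-D_{j+1}$ and $m_j:=(2\Lambda)^{j+1}\tau$. Then $m_{J-1}=m$ and $\sum_jm_j\le2m$. We prove by induction on $i$ that
\begin{equation}\label{eq-inv}
\text{each register of $v_i$ is supported on $S$, and }|\Delta_j(x_i)|\le m_j\text{ for all }j.
\end{equation}

Introduce the exact readings $\ell_0(x):=y$ and $\ell_j(x):=A_j^{-1}\sum_{\omega\in S}w^j_\omega$. These are linear functionals of norm at most $1$. Assume \eqref{eq-inv} for all $l<i$. By \eqref{eq-comb}, every cell of $x_i$ outside $S$ is at most $\tau$ in absolute value. Lemma~\ref{le-read} shows that $\nabla D_J(x_i)$ is supported on $S$, which gives the first half of \eqref{eq-inv}. It also gives
\begin{equation}\label{eq-readerr}
|D_j(x_i)-\ell_j(x_i)|\le\frac{2N\tau_j}{A_j}\le
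\begin{cases}\kappa\tau/4,&1\le j<J,\\ 5\kappa N\Lambda\lambda^{-J}m\le m/4,&j=J,\end{cases}
\end{equation}
where we used $\kappa\le\Lambda$, $N\le\Lambda^2$ and $\lambda^J\ge20\Lambda^4$.

Now apply the exact readings to \eqref{eq-v}. With the right-hand sides evaluated at $x_l$,
\[
\ell_0(v_l)=D_0-D_J,\qquad\ell_j(v_l)=D_{j-1}-D_J\ \ (1\le j<J),\qquad\ell_J(v_l)=D_{J-1}-D_J-\epsilon_l,
\]
where $\epsilon_l=(D_0-D_J)\,\ell_J(\nabla D_J)$. For $l<i$ we have $|\epsilon_l|\le2mN/A_J^2\le m/(8\Lambda)$. Taking consecutive differences,
\begin{equation}\label{eq-shift}
(\ell_j-\ell_{j+1})(v_l)=
\begin{cases}0,&j=0,\\ \Delta_{j-1}(x_l),&1\le j\le J-2,\\ \Delta_{J-2}(x_l)+\epsilon_l,&j=J-1.\end{cases}
\end{equation}
So, apart from $\epsilon_l$, each lag feeds only the next one. Combine \eqref{eq-comb}, \eqref{eq-readerr} and \eqref{eq-shift}, and use $2\tau+\kappa\tau/2\le\Lambda\tau\le m/8$. This yields
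\begin{align*}
|\Delta_0(x_i)|&\le\Lambda\tau\le m_0,\\
|\Delta_j(x_i)|&\le\Lambda m_{j-1}+\Lambda\tau\le m_j\qquad(1\le j\le J-2),\\
|\Delta_{J-1}(x_i)|&\le\Lambda m_{J-2}+\tfrac m8+\Lambda\tau+\tfrac m4\le m.
\end{align*}
The induction is complete.

By \eqref{eq-inv}, $|D_j-D_J|\le2m$ at every $x_l$. Hence $\|v_l\|\le4m+2m(\sum_jA_j^2)^{1/2}\le4A_Jm$. Finally, $\|x_i\|\le4\Lambda A_Jm+\tau\le\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{le-loss}}

\begin{proof}
\textbf{The writes.} Put $\Gamma_\omega(x):=\sum_jA_j(D_{j-1}(x)-D_J(x))e^j_\omega$. The functions $A_jD_{j-1}$ are $\kappa$-Lipschitz and depend on disjoint sets of coordinates. The vector $(A_jD_J)_j$ has Lipschitz constant at most $\sqrt{2N}(\sum_j\lambda^{2(j-J)})^{1/2}\le\kappa$. So $\Gamma_\omega$ is $2\kappa$-Lipschitz, and it vanishes at $0$.

The values of $\Gamma_\omega$ are orthogonal to the subspace $X_\omega=\{x:x_{[\omega]}=0\}$. Lemma~\ref{le-wells} therefore applies on $X_\omega$ with $\phi=0$ and $\ell=2\kappa$. It gives a $2\kappa$-smooth function $E_\omega$ with $E_\omega=0$ and $\nabla E_\omega=\Gamma_\omega$ on $X_\omega$. Comparing $x$ with its projection onto $X_\omega$ gives
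\begin{equation}\label{eq-ext}
\|\nabla E_\omega(x)-\Gamma_\omega(x)\|\le4\kappa\|x_{[\omega]}\|.
\end{equation}
Let $\bar E=\frac1k\sum_\omega E_\omega$. The vectors $\Gamma_\omega(x)$ are mutually orthogonal and have norm at most $2\kappa\|x\|$. Also $\sum_\omega\|x_{[\omega]}\|^2\le\|x\|^2$. Hence \eqref{eq-ext} gives
\begin{equation}\label{eq-mean}
\|\nabla\bar E(x)\|\le6\kappa\|x\|/\sqrt k.
\end{equation}

\textbf{The subtraction.} Let $W:=\frac12(y-D_J)^2-\frac12y^2$, so that $\nabla W=(D_J-y)\nabla D_J-D_Ju$. The map $\nabla D_J$ has norm at most $\lambda^{-J}\le1/N$ and Lipschitz constant at most $2/(\tau_JA_J)=2/(N\delta)$. On the ball $\|x\|\le2\delta$ we have $|D_J-y|\le4\delta$. So $\nabla W$ is $(11/N)$-Lipschitz on this ball.

\textbf{The loss.} Define
\[
V(x;\omega,B):=\chi(\|x\|/\delta)\big[(1-NB)W(x)+E_\omega(x)-\bar E(x)\big].
\]
Part (i) is immediate. The bracket and its gradient vanish at $0$, and the bracket is $(11+4\kappa)$-smooth on the ball of radius $2\delta$. The product rule gives (ii). If $\|x\|\le\delta$ and $B=0$, then
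\[
yu+\nabla V=(y-D_J)(u-\nabla D_J)+\nabla E_\omega-\nabla\bar E.
\]
Part (iii) follows from \eqref{eq-ext} and \eqref{eq-mean}.
\end{proof}

\subsection{Proof of Lemma~\ref{le-land}}

\begin{proof}
In the sum in \eqref{eq-f}, terms whose indices have the same parity depend on disjoint coordinates. Hence $\sum_t\Psi(y_{t-1})\Phi(y_t)$ has value $O(T)$, gradient $O(\sqrt T)$, and second and third derivatives $O(1)$. Likewise, $\sum_t\Psi(y_{t-1})V(x^{(t)})$ has value $O(T\kappa\delta^2)$, gradient $O(\sqrt T\kappa\delta)$, and is $O(\kappa)$-smooth. The $j$th derivative of $\chi(\|x\|/R)$ is $O(R^{-j})$ and $R\ge\sqrt T$, so multiplying by it preserves these bounds. None of these constants depends on $C_0$ or $C_1$.

The first term of \eqref{eq-f} has gradient $\mu(x)x$, where $\mu(x)=\frac14(1+\|x\|^2/R^2)^{-1/2}$. Its Hessian lies between $0$ and $\frac14\mathbf I_d$, and its third derivative is $O(1/R)$. The regularity claims follow. In particular, $\|\zeta\|\le O(\sqrt T\kappa\delta)+\nu/2\le\nu$ when $C_1$ is large.

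If $\|x\|\ge R$, then $\|\nabla F(x)\|\ge R/6-O(\sqrt T)>1$ when $C_0$ is large. Now suppose $\|x\|<R$ and $|y_T|<2$. Let $t\ge1$ be the first index with $|y_t|<2$, so that $\Psi(y_{t-1})=1$.

\textbf{Case 1:} $|y_t|\le1$. Then $\Psi''(y_t)=0$, so $\partial^2F/\partial y_t^2\le\frac14-1$.

\textbf{Case 2:} $1<|y_t|<2$. Since $\Phi\ge0$ and $y_t\Psi'(y_t)\ge0$, we have $-\operatorname{sign}(y_t)\,\partial F/\partial y_t\ge\frac34|y_t|$.

In neither case is $x$ a $(\frac12,\frac12)$-SOSP.
\end{proof}

\subsection{Proof of Lemma~\ref{le-hard}}

\begin{proof}
We may assume that the algorithm makes exactly $n-1$ queries, and we treat its output as query $n$. Let $x_i$ be the $i$th query multiplied by $O^\top$. Let $z_i=(\omega_i,B_i,\xi_i)$ be its sample, and let $g_i=\nabla f(x_i;z_i)$. Write $\xi_i=\frac\nu2b_i/\|b_i\|$ with $b_i$ standard Gaussian.

\textbf{Step 1: reduction to a linear span.} We construct vectors $a_i$ such that $a_1,b_1,\dots,a_n,b_n$ are independent standard Gaussians and
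\begin{equation}\label{eq-span}
x_i\in\operatorname{span}\{a_1,\dots,a_i,g_1,\dots,g_{i-1}\}.
\end{equation}
Let $Y_i=\operatorname{span}\{a_l,g_l:l<i\}$. Let the history $\mathcal H_i$ consist of the algorithm's coins, all $(a_l,x_l,z_l)$ with $l<i$, and the restriction of $O$ to $Y_i$. We maintain that, given $\mathcal H_i$, the matrix $O$ is uniform among orthogonal matrices with that restriction.

The history determines all previous answers, and so it determines $Ox_i$. Write $Ox_i$ as a vector in $OY_i$ plus a multiple of a unit vector $p\perp OY_i$, with $p$ determined by $\mathcal H_i$. Then $O^\top p$ is conditionally uniform on the unit sphere of $Y_i^\perp$. Multiply it by an independent chi variable with $\dim Y_i^\perp$ degrees of freedom, and add an independent standard Gaussian on $Y_i$. The result $a_i$ is standard Gaussian and independent of $\mathcal H_i$, and \eqref{eq-span} holds.

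To pass to $\mathcal H_{i+1}$, reveal $a_i$, then the fresh sample $z_i$, and then $Og_i$. The only information this gives about $O$ is the preimage of $p$ and the image of $g_i$. Each of these two vectors is already determined when its preimage or image is revealed, so the uniformity is preserved.

\textbf{Step 2: good events.} Form the $d\times2n$ matrix with columns $a_i,b_i$. Let $Z_0$ be its first $d_0$ rows and $Z_1$ the remaining rows. With probability at least $9/10$, all of the following hold.
\begin{enumerate}
\item[(E1)] $\|Z_0\|^2\le200nd_0$, the least singular value of $Z_1$ is at least $\sqrt d/2$, and $\|b_i\|\le2\sqrt d$ for all $i$.
\item[(E2)] $\sum_t\|(x_i^{(t)})_{[\omega_i]}\|^2\le100n\|x_i\|^2/k$ for all $i$.
\item[(E3)] $\sum_{i<n}B_i\le T/2$.
\end{enumerate}
Each follows from Markov's inequality. For (E1), use $\E\|Z_0\|_F^2=2nd_0$, $\E\|Z_1^\top Z_1-(d-d_0)\mathbf I\|_F^2\le8n^2d$, and the lower bound on $d$. For (E2), $\omega_i$ is independent of $x_i$, so the left side has conditional mean at most $\|x_i\|^2/k$. For (E3), the mean is at most $T/100$. The rest of the proof is deterministic given these events.

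\textbf{Step 3: stages.} Divide the queries into consecutive stages $1,2,\dots$. A stage ends after its $N$th query, or after a query with $B_i=1$, whichever comes first. By (E3), at most $T/100+T/2<T$ stages end before query $n$. So the stage $t_i$ of query $i$ is always at most $T$. We claim that
\begin{equation}\label{eq-claim}
\|x_i\|\le2R\quad\Longrightarrow\quad\|x_i^{(t)}\|\le\delta\ \text{ for all }t\ge t_i.
\end{equation}
For $i=n$, this and Lemma~\ref{le-land} prove the lemma.

\textbf{Step 4: proof of the claim.} Assume \eqref{eq-claim} for all $l<i$. If $\|x_l\|\le2R$, then $\Psi(y_t)=\Psi'(y_t)=0$ at $x_l$ for all $t\ge t_l$. Differentiating \eqref{eq-f} gives
\begin{equation}\label{eq-g}
g_l=\xi_l+\theta_l\hat v_l+(\text{a multiple of }x_l)+(\text{a vector in blocks }t<t_l).
\end{equation}
Here $|\theta_l|\le1$, and $\hat v_l$ is the vector $yu+\nabla V(\cdot\,;\omega_l,B_l)$, evaluated at $x_l^{(t_l)}$ and placed in block $t_l$. If $\|x_l\|>2R$, then \eqref{eq-g} holds with $\theta_l=0$.

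Let $t=t_i$ and suppose $\|x_i\|\le2R$. Substituting \eqref{eq-g} and \eqref{eq-span} repeatedly, we obtain
\[
x_i=\sum_{l\le i}s_la_l+\sum_{l<i}c_l(\xi_l+\theta_l\hat v_l)+(\text{a vector in blocks before }t).
\]
Only the $a_l$ and $\xi_l$ contribute to the last $d-d_0$ coordinates. By (E1), the vector of coefficients of the $a_l$ and $b_l$ has norm at most $4R/\sqrt d$. This has two consequences.
\begin{itemize}
\item The part of $\sum s_la_l+\sum c_l\xi_l$ inside the blocks has norm at most $4R\sqrt{200nd_0/d}\le\tau/2$. This proves \eqref{eq-claim} for the blocks after $t$.
\item We have $\sum_lc_l^2\le(16R/\nu)^2$. So the sum of $|c_l|$ over the current stage is at most $16R\sqrt N/\nu\le\Lambda$.
\end{itemize}

The only $\hat v_l$ that contribute to block $t$ come from earlier queries of the current stage with $\|x_l\|\le2R$. These have $B_l=0$. Lemma~\ref{le-loss}(iii) and (E2) give
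\[
\|\hat v_l-v(x_l^{(t)},\omega_l)\|\le92\kappa R\sqrt{n/k}\le\tau/(2\Lambda).
\]
Therefore $x_i^{(t)}$ has the form \eqref{eq-comb} in terms of those earlier queries. The same argument applies to each of them. Together with $x_i$ they number at most $N$, so Lemma~\ref{le-trap} gives $\|x_i^{(t)}\|\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-lower}}

\begin{proof}
Let $C_2\ge1$ bound the second and third derivatives in Lemma~\ref{le-land}. Put $\ell=2C_2\gamma/\rho$, and use the loss $2\gamma\ell^2f(O^\top x/\ell;z)$. This multiplies values by $8C_2^2\alpha^2/\gamma$, gradients by $4C_2\alpha$, Hessians by $2\gamma$, and third derivatives by $\rho/C_2$. So an $\alpha$-SOSP of the scaled risk corresponds to a $(\frac12,\frac12)$-SOSP of $F$. For a small absolute constant $c'$, choose
\[
T=\Big\lfloor\frac{c'U\gamma}{\alpha^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{c'L^2}{\lambda^2\gamma^2}\Big\rfloor,\qquad\nu=\min\Big\{1,\frac{\sigma}{4C_2\alpha}\Big\}.
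\]
The hypotheses give $T,N\ge1$. Lemma~\ref{le-land} gives all the stated properties of the instance, for every $O$. Moreover, $TN/100\ge cUL^2/(\lambda^2\gamma\alpha^2)$.

In \eqref{eq-param}, the quantities $T,N,R,n,A_J$ are at most $\Lambda^{O(1)}$, and $1/\tau$ and $k$ are at most $\Lambda^{O(J)}$. So the dimension required by Lemma~\ref{le-hard} has logarithm $O(J\log\Lambda)=O(\log^2\Lambda/\log\lambda)$. Since $\log\Lambda=O(\log(L/\gamma+U\gamma/\alpha^2+\alpha/\sigma))$, that lemma applies. The success probability averaged over $O$ is at most $1/10$, so it is at most $1/10$ for some fixed $O$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec-upper}}

Within an epoch, let $H=\nabla^2F(\tilde x)$. All iterates $x_i$ lie within $Ks=\mathcal R$ of $\tilde x$. We use $\rho\mathcal Rh=1/16$ and $16/\gamma\le h\le25\iota^2/\gamma$ throughout.

\subsection{Proof of Lemma~\ref{le-descent}}

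\begin{proof}
Let $Q$ be the second-order Taylor polynomial of $F$ at $\tilde x$, and let $\epsilon=\rho\mathcal R^2$. In an accurate epoch, $\|g_i-\nabla Q(x_i)\|\le\epsilon$. Also $\epsilon K=s/(16\eta)$.

\textbf{Case 1: the epoch restarts at $v_q$.} Put $a=\|v_q\|>s$ and $x^+=x_{q-1}+v_q/2$. Since $Q$ is quadratic,
\begin{align*}
Q(x_0+\tfrac{v_1}2)-Q(x_0)&=\tfrac12\langle\nabla Q(x_0),v_1\rangle+\tfrac18v_1^\top Hv_1,\\
Q(x_i+\tfrac{v_{i+1}}2)-Q(x_i-\tfrac{v_i}2)&=\tfrac12\langle\nabla Q(x_i),v_i+v_{i+1}\rangle+\tfrac18(v_{i+1}^\top Hv_{i+1}-v_i^\top Hv_i).
\end{align*}
Add the first identity to the second for $1\le i<q$. Replace each $\nabla Q(x_i)$ by $g_i=(v_i-v_{i+1})/\eta$, at a cost of at most $\epsilon a$ per term. The sum telescopes to
\[
Q(x^+)-F(\tilde x)\le\frac{\langle v_0,v_1\rangle-a^2}{2\eta}+\tfrac18v_q^\top Hv_q+K\epsilon a.
\]
Smoothness of $F$ at $x_{q-1}$, with the Taylor bounds for its value and gradient there, gives
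\[
F(x^+)\le Q(x^+)-\tfrac18v_q^\top Hv_q+\frac{a^2}{8\eta}+\frac{\epsilon\mathcal R}6+\frac{\epsilon a}4.
\]
We have $\langle v_0,v_1\rangle\le a^2/4$ and $\mathcal R\le Ka$. Therefore
\[
F(x^+)-F(\tilde x)\le-\frac{a^2}{4\eta}+2K\epsilon a\le-\frac{s^2}{8\eta}=-\frac{\mathcal R^2}{8h}.
\]

\textbf{Case 2: the epoch returns.} The average of the $g_i$ equals $(v_0-v_K)/(\eta K)$, which has norm at most $2\mathcal R/h$. Since $\nabla Q$ is affine, $\|\nabla F(\bar x)\|\le2\mathcal R/h+2\epsilon\le1/(\rho h^2)\le\alpha$.
\end{proof}

\subsection{Proof of Lemma~\ref{le-escape}}

\begin{proof}
Let $u$ be a unit eigenvector for $\lambda_{\min}(H)=-\mu$. Run the epoch twice, with the same samples and the same component of $v_0$ orthogonal to $u$, but with independent components along $u$. By Jensen's inequality, the probability that both runs return is at least the square of the probability that one run returns. Condition on the two initial velocities, and write their difference as $wu$.

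While neither run has restarted, the difference $\hat x_i=x_i-x_i'$ satisfies $\hat x_0=0$, $\hat x_1=wu$ and
\[
\hat x_{i+1}=(2\mathbf I-\eta H)\hat x_i-\hat x_{i-1}-\eta(r_i+\hat\zeta_i).
\]
Here $\|r_i\|\le\rho\mathcal R\|\hat x_i\|$, and $\hat\zeta_i$ is an average of $b$ conditionally independent $\nSG(L\|\hat x_i\|)$ vectors. Define $P_0=0$, $P_1=\mathbf I$ and $P_{i+1}=(2\mathbf I-\eta H)P_i-P_{i-1}$. Then
\begin{equation}\label{eq-duhamel}
\hat x_q=wP_qu-\eta\sum_{i=1}^{q-1}P_{q-i}(r_i+\hat\zeta_i).
\end{equation}
The $P_i$ are Chebyshev polynomials of the second kind in $\mathbf I-\eta H/2$. Write $\cosh\theta=1+\eta\mu/2$ and $p_i=\sinh(i\theta)/\sinh\theta$. Then $P_iu=p_iu$ and $\|P_i\|=p_i$. From $\sinh(q\theta)\ge\sinh((q-i)\theta)\cosh(i\theta)$ we get
\[
p_{q-i}p_i\le p_q\tanh(i\theta)/\sinh\theta\le Kp_q.
\]

Replace $\hat\zeta_i$ by zero if a run has restarted or if $\|\hat x_i\|>2p_i|w|$. By Lemma~\ref{le-hoeff}, with probability at least $1-2dKe^{-\iota}$, the modified noise term in \eqref{eq-duhamel} has norm at most
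\[
ChL\sqrt{\iota/(bK)}\;p_q|w|\le p_q|w|/4\qquad\text{for all }q\le K.
\]
If $\|\hat x_i\|\le2p_i|w|$ for all $i<q$, the terms $r_i$ contribute at most $2\rho\mathcal Rh\,p_q|w|\le p_q|w|/4$. So on this event, if both runs return, induction on $q$ gives $\|\hat x_q-wp_qu\|\le p_q|w|/2$ for all $q\le K$.

Since $\|\hat x_K\|\le2\mathcal R$, this forces $|w|\le4Ks/p_K$. From $\eta\gamma/2<\eta\mu\le1$ we get $\theta\ge\frac12\sqrt{\eta\gamma}$, and so $p_K\ge e^{(K-1)\theta}\ge e^\iota$. As $w$ is Gaussian with variance $s^2/(128d\iota)$, the event $|w|\le4Ks/p_K$ has probability at most $64K\sqrt{d\iota}\,e^{-\iota}$. Add the two probabilities and take the square root.
\end{proof}

\subsection{Proof of Theorem~\ref{th-upper}}

\begin{proof}
Let $E=\lfloor8Uh/\mathcal R^2\rfloor+1=O(\iota^6U\gamma/\alpha^2)$. By Lemma~\ref{le-hoeff} and Gaussian concentration, an epoch fails to be accurate with probability at most $3dKe^{-\iota}$. Combine this with Lemma~\ref{le-escape} and a union bound. By the choice of $\iota$, with probability at least $1-\beta$ each of the first $E$ epochs is accurate, and none returns from an anchor $\tilde x$ with $\lambda_{\min}(H)<-\gamma/2$.

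By Lemma~\ref{le-descent}, $E$ restarts would lower $F$ by more than $U$. So one of these epochs returns an $\alpha$-FOSP $\bar x$. At that point $\lambda_{\min}(\nabla^2F(\bar x))\ge-\gamma/2-\rho\mathcal R\ge-\gamma$.

Since $\rho\mathcal R^2=\Omega(\alpha/\iota^4)$ and $\sigma\le\alpha$, an epoch uses at most $bK=\tilde O(\sqrt{M/\gamma}+L^2/\gamma^2)$ queries. Multiplying by $E$ gives \eqref{eq-rate}. The term of $b$ that contains $L$ was used only in Lemma~\ref{le-escape}, which the first-order guarantee does not need.
\end{proof}

\subsection{Proof of Lemma~\ref{le-interp}}

\begin{proof}
Write $x'=x+te$ with $\|e\|=1$ and $t>0$, and put $\ell=\sqrt{\sigma/\rho}$. If $t\ge\ell$, then $\zeta(x';z)-\zeta(x;z)$ is $\nSG(C\sigma)$, and $\sigma\le t\sqrt{\rho\sigma}$.

Suppose $t<\ell$. The Jacobian of $\zeta(\cdot\,;z)$ is $2\rho$-Lipschitz. Comparing the Taylor expansions at $x$ with steps $te$ and $\ell e$ gives
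\[
\|\zeta(x';z)-\zeta(x;z)\|\le\frac t\ell\big(\|\zeta(x+\ell e;z)\|+\|\zeta(x;z)\|+2\rho\ell^2\big).
\]
Both norms on the right have sub-Gaussian tails at scale $\sigma$, and $\rho\ell^2=\sigma$. So the difference is $\nSG(Ct\sigma/\ell)$, and $\sigma/\ell=\sqrt{\rho\sigma}$.
\end{proof}

\end{document}
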